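# Kuznetsov Independence for Two Variables: Hardness of Approximation and a Cube-root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two variables with $d$ values each, whose marginal credal sets are given as convex hulls of at most $M$ listed distributions. Upper probabilities for their strong and epistemic extensions can be computed in polynomial time, and the Kuznetsov extension lies between these two. We show that, for every $\varepsilon\in(0,1/3)$, it is NP-hard to tell whether an event has Kuznetsov upper probability at least $1-\varepsilon$ or at most $d^{-1/3+\varepsilon}$. This holds with $M$ bounded by a polynomial in $d$ whose degree depends on $\varepsilon$. Hence, unless P = NP, no polynomial-time algorithm for such inputs approximates lower expectations of $[0,1]$-valued functions within any constant smaller than $1/2$. For polynomially bounded $M$, the exponent $1/3$ in this gap problem is optimal: Kuznetsov upper probability at least $1/2$ forces strong upper probability at least $1/(28\,d^{1/3}\ln^{2/3}(2M))$.

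*Key words:* Credal sets, Kuznetsov independence, strong extension, lower expectations, hardness of approximation.

## 1. Introduction

When beliefs about two variables are described by sets of probability distributions, a judgment of independence can be read in several ways [6, 16]. Kuznetsov [11] proposed that interval-valued expectations should multiply:

$$\mathbb E[f(X)g(Y)]=\mathbb E[f(X)]\boxtimes\mathbb E[g(Y)]\quad\text{for all } f,g, \tag{1}$$

where $\boxtimes$ is the product of intervals. The largest joint model that satisfies (1) and has given marginals is their *Kuznetsov extension*. It contains the strong extension and is contained in the epistemic extension.

Cozman and de Campos [5] gave a column generation algorithm for lower expectations in this model. The algorithm receives the extreme points of the marginals, and its implementation stops when lower and upper bounds are close. Their experiments show running times that rise quickly with the number of extreme points, and they ask for more efficient algorithms, possibly approximate ones. Their evidence of hardness comes from credal networks with many variables [12]. That evidence does not apply to two variables, where the strong and epistemic extensions are both tractable.

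We show that the problem is already intractable for two variables, at every nontrivial level of accuracy. Unless P = NP, no polynomial-time algorithm for a Kuznetsov lower probability has a better worst-case additive error than the constant answer $1/2$. We also find how wide a gap remains hard to detect. Suppose the variables have $d$ values and the marginals have polynomially many extreme points. Then distinguishing upper probability at least $1/2$ from upper probability at most $d^{-a}$ is NP-hard for $0<a<1/3$ (for a suitable polynomial), and takes polynomial time for $a>1/3$.

The closest earlier results come from other fields. The Kuznetsov extension is a maximal tensor product of convex sets [4, 13], as Lemma 1 shows. Exact problems about such sets are related to polytope containment and to membership in correlation polytopes, which were proved hard by Freund and Orlin [8] and by Pitowsky [15]. Alon and Naor [2] proved constant-factor hardness for a related bilinear problem. Hardness of exact computation is therefore not surprising, but those results do not separate a probability near one from a probability near zero.

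As for the distance between extensions, the no-signalling games of Amr, Palazuelos and Villanueva [3] yield events with Kuznetsov upper probability one and strong upper probability $O(d^{-1/2}\log d)$. The corresponding marginals have exponentially many extreme points. To our knowledge, both the hardness of the gap problem and the exponent $1/3$ are new.

Section 2 fixes notation. Section 3 bounds Kuznetsov upper expectations by strong ones, which gives the tractable side of the threshold. Section 4 constructs a family of credal sets, and Section 5 uses it to prove hardness.

## 2. Background: Credal sets and their extensions

Variables $X$ and $Y$ have $d$ values each. Their credal sets $K(X)$ and $K(Y)$ are convex hulls of nonempty lists, each containing at most $M$ probability mass functions. In computational statements the entries are rational and the lists are part of the input. Redundant members can be removed by linear programming, so one may equally take the input to be the extreme points. We write $\underline E$ and $\overline E$ for the minimum and maximum expectation over a credal set, and $\mathbb E[f]=[\underline E[f],\overline E[f]]$.

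Three joint credal sets are of interest.

- The *strong extension* $K_S$ is the convex hull of the products $\mu(X)\nu(Y)$ with $\mu\in K(X)$ and $\nu\in K(Y)$.
- The *Kuznetsov extension* $K_K$ consists of all $p(X,Y)$ such that $E_p[fg]\in\mathbb E[f]\boxtimes\mathbb E[g]$ for all $f(X)$ and $g(Y)$ [5, Section 4].
- The *epistemic extension* $K_E$ consists of all $p(X,Y)$ such that $p(X|y)\in K(X)$ and $p(Y|x)\in K(Y)$ whenever these conditionals are defined.

The subscripts $S$, $K$ and $E$ on expectations and probabilities refer to these sets. Since $\underline E[h]=1-\overline E[1-h]$, additive statements about upper expectations of $[0,1]$-valued functions apply to lower expectations as well.

**Lemma 1.** *A mass function $p(X,Y)$ belongs to $K_K$ if and only if $E_p[fg]\ge0$ whenever $\underline E[f(X)]\ge0$ and $\underline E[g(Y)]\ge0$.*

PROOF. Necessity is immediate. For sufficiency, take any $f,g$ and nondegenerate intervals $[a_0,a_1]\supseteq\mathbb E[f]$ and $[b_0,b_1]\supseteq\mathbb E[g]$. The functions $\varphi_1=(f-a_0)/(a_1-a_0)$ and $\varphi_0=1-\varphi_1$ have nonnegative lower expectations, and $f=a_0\varphi_0+a_1\varphi_1$. Write $g=b_0\psi_0+b_1\psi_1$ in the same way. The four numbers $E_p[\varphi_i\psi_j]$ are nonnegative and sum to one, so $E_p[fg]$ is a convex combination of the products $a_ib_j$. Now shrink the intervals. □

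Taking $f-\underline E[f]$ and an indicator function in Lemma 1, and then exchanging the variables, gives $K_K\subseteq K_E$. Clearly $K_S\subseteq K_K$.

We also need the following consequence. If $p\in K_K$, and the four functions $f\pm f'$ and $g\pm g'$ have nonnegative lower expectations, then

$$|E_p[f'g']|\le E_p[fg]. \tag{2}$$

Indeed, $(f+f')(g\pm g')+(f-f')(g\mp g')=2fg\pm2f'g'$.

One computes $\overline E_S[h]$ by inspecting at most $M^2$ products, and $\overline E_E[h]$ by a linear program of polynomial size. Lemma 1 gives a finite linear program for $\overline E_K[h]$ as well: let $f$ and $g$ range over generators of the polyhedral cones $\{f:\underline E[f]\ge0\}$ and $\{g:\underline E[g]\ge0\}$. This takes polynomial time when $d$ is bounded, but in general the cones can need exponentially many generators.

## 3. Bounding Kuznetsov extensions by strong extensions

The next theorem is a quantitative converse to the inclusion $K_S\subseteq K_K$. The last part of its proof uses random test functions, in the manner of the randomized rounding of Nemirovski, Roos and Terlaky [14].

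**Theorem 1.** *If $0\le h(X,Y)\le1$, then*

$$\overline E_K[h]\le 6\sqrt{\ln(2M)}\;d^{1/4}\;\overline E_S[h]^{3/4}.$$

PROOF. Take $p\in K_K$ with $\gamma=E_p[h]>0$, and put $v=\overline E_S[h]$. The product of the marginals of $p$ belongs to $K_S$, so $v>0$. Put $\theta=3v/\gamma$. Discard the values of $Y$ that have upper probability zero.

Part 1) Let $w$ maximize $\sum_y\ln w(y)$ over $K(Y)$. Then $w$ is strictly positive, and the first-order condition gives

$$\sum_y \nu(y)/w(y)\le d\qquad\text{for all }\nu\in K(Y). \tag{3}$$

Call $y$ *small* if $\overline P(Y=y)\le\theta$. Suppose $y$ is not small and $p(y)>0$. Multiplying $p(X|y)$ by a distribution that attains $\overline P(Y=y)$ shows that $\theta E_p[h|y]\le v$. These values therefore contribute at most $v/\theta=\gamma/3$ to $E_p[h]$.

The pairs with $p(x,y)\le p(x)w(y)/\theta$ also contribute at most $v/\theta$. Let $h'$ equal $h$ on the pairs where $y$ is small and $p(x,y)>p(x)w(y)/\theta$, and let it vanish elsewhere. Then $E_p[h']\ge\gamma/3$.

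Part 2) If $p(x')>0$, then $w(y)h'(x',y)\le\theta\,p(y|x')$. If $p(x')=0$, then $h'(x',\cdot)=0$. So, for every $\mu\in K(X)$,

$$\sum_y w(y)\Big(\sum_x\mu(x)h'(x,y)\Big)^2\le\theta\sum_{x':\,p(x')>0}\mu(x')\sum_{x,y}\mu(x)\,p(y|x')\,h(x,y)\le\theta v. \tag{4}$$

By (3), every $\nu\in K(Y)$ satisfies

$$\sum_{y\text{ small}}\nu(y)^2/w(y)\le\theta d. \tag{5}$$

Part 3) Attach an independent standard normal variable $\xi_y$ to each small $y$. Define

$$f(x)=\sum_{y\text{ small}}\xi_y\sqrt{w(y)}\,h'(x,y),$$

and let $g(y)=\xi_y/\sqrt{w(y)}$ for small $y$ and $g(y)=0$ otherwise. The mean of $E_p[fg]$ over $\xi$ is $E_p[h']$. For every $\xi$, the definition of $K_K$ gives

$$E_p[fg]\le\max_\mu|E_\mu[f]|\cdot\max_\nu|E_\nu[g]|,$$

with maxima over the two lists. By (4) and (5), $E_\mu[f]$ and $E_\nu[g]$ are centered normal variables with variances at most $\theta v$ and $\theta d$.

For $M$ centered normal variables $Z_i$ of variance at most one, the mean of $\max_iZ_i^2$ is at most $4\ln(2M)$. This follows from Jensen's inequality, because each $\exp(Z_i^2/4)$ has mean at most $\sqrt2$. The Cauchy–Schwarz inequality now gives

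$$\gamma/3\le4\ln(2M)\,\theta\sqrt{vd}.$$

Substituting for $\theta$ yields $\gamma^2\le36\ln(2M)\,d^{1/2}v^{3/2}$. □

Since $12^{4/3}<28$, we obtain:

**Corollary 1.** *If $\overline P_K(A)\ge1/2$, then $\overline P_S(A)>1/(28\,d^{1/3}\ln^{2/3}(2M))$.*

Some dependence on $M$ is necessary. Let each variable be a pair consisting of a question and an answer, with $N$ choices for each. Let its credal set contain all distributions under which the question is uniform. By Lemma 1, $K_K$ then consists of the no-signalling strategies, while $K_S$ consists of the classical ones. Here $d=N^2$ and $M=N^N$, and the games in [3, Section 4] have $\overline P_K(A)=1$ and $\overline P_S(A)=O(\log N/N)$.

## 4. A family of credal sets

We start from MAX CUT: given a simple graph on $n$ vertices and an integer $k$, decide whether some cut has at least $k$ edges. This problem is NP-complete [9]. We may assume that $k$ exceeds the maximum degree and that $k\le n^2$, since other instances are trivial. By adding isolated vertices we may also assume that $n$ exceeds any fixed constant.

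Let $B$ be the Laplacian matrix of the graph divided by $4k-2$. It is symmetric and positive semidefinite, and each column has $\ell_1$ norm at most one. For $\sigma\in\{\pm1\}^n$, the number $(4k-2)\,\sigma\cdot B\sigma$ is four times the size of the corresponding cut. Thus, if a cut of size at least $k$ exists, then

$$\sigma\cdot B\sigma\ge1+\tfrac1{2n^2}\quad\text{for some }\sigma\in\{\pm1\}^n. \tag{6}$$

If no such cut exists, the Cauchy–Schwarz inequality for $B$ bounds $\sigma\cdot B\sigma'$ by $1-1/(2n^2)$ for all sign vectors $\sigma,\sigma'$. Hence

$$\|Bw\|_1\le\big(1-\tfrac1{2n^2}\big)\|w\|_\infty\quad\text{for all }w\in\mathbb R^n. \tag{7}$$

Each value of our variables will consist of a position and a label. The marginals are designed so that a member of $K_K$ can favor a certain relation between positions only by correlating the labels according to $B$. A large cut rules out this correlation.

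**Parameters.** Fix an integer $m\ge7$. Choose a prime $q$ with $n^m\le q\le2n^m$, and put

$$s=\lfloor q/n^6\rfloor,\qquad r=4m+5,\qquad L=2n+1,\qquad \zeta=(2r+2)/s.$$

Let $\mathcal J=\{\pm1,\dots,\pm n\}$. Write $e_1,\dots,e_n$ for the unit vectors of $\mathbb R^n$, and put $e_{-j}=-e_j$. The symbol $\operatorname{av}$ denotes a uniform average.

**Positions.** A position is a point of $\mathbb F_q^3$. For $i\in\mathcal J\cup\{0\}$, define a symmetric relation by

$$x\sim_i y\iff x_3+y_3=x_1y_1+x_2y_2+i\,(x_1^2+y_1^2).$$

Given $y$ and $z\in\mathbb F_q^2$, let $N_i(y,z)$ be the unique $x\sim_iy$ with $(x_1,x_2)=z$. Each relation thus contains $q^5$ ordered pairs.

A *curve* is a triple $c=(c_1,c_2,c_3)$ of polynomials over $\mathbb F_q$, obtained from $(t^r,t^{2r+1},t^{2r+2})$ by adding to each entry a polynomial of degree less than $r$. Write $\bar c=(c_1,c_2)$. By interpolation, the points $c(1),\dots,c(s)$ of a uniformly chosen curve are uniform and $r$-wise independent [10].

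Part (a) of the next lemma is the usual spectral estimate for incidences between points and planes [1].

**Lemma 2.**

*(a) For functions $F,G$ from positions to a Euclidean space, and for every $i$,*

$$\Big|q^{-5}\sum_{x\sim_iy}F(x)\cdot G(y)-\operatorname{av}F\cdot\operatorname{av}G\Big|\le q^{-1}\big(\operatorname{av}\|F\|_2^2\;\operatorname{av}\|G\|_2^2\big)^{1/2}.$$

*(b) For every curve $c$ and every $(i,y)$, at most $2r+2$ values of $t$ satisfy $c(t)\sim_iy$. If $(i',y')\ne(i,y)$, at most $2r+2$ values of $t$ satisfy $N_{i'}(y',\bar c(t))\sim_iy$.*

PROOF. (a) The substitution $x_3\mapsto x_3-ix_1^2$, applied on both sides, reduces the claim to $i=0$. The matrix $C$ of that relation has all row and column sums equal to $q^2$, and

$$CC^{T}=q^2I+qJ-qV.$$

Here $J$ is the all-ones matrix, and $V$ is the positive semidefinite matrix that indicates agreement in the first two coordinates. So $C$ has norm at most $q$ on vectors orthogonal to the constants. The claim follows by summing over the coordinates of $F$ and $G$.

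(b) The first condition is a polynomial equation of degree $2r+2$. The second reads

$$(y_1'-y_1)c_1+(y_2'-y_2)c_2+(i'-i)c_1^2=y_3'-y_3+iy_1^2-i'(y_1')^2.$$

The polynomials $c_1,c_2,c_1^2$ have the distinct degrees $r,2r+1,2r$. If all three coefficients on the left vanish, the right side is $y_3'-y_3\ne0$. □

**Values and marginals.** Both variables take values $(x,j)$, where $x$ is a position and $j\in\mathcal J$. Thus $d=2nq^3$. For $\|v\|_1\le1$, let $\delta_{x,v}$ be the mass function that assigns $(1+v\cdot e_j)/(2n)$ to each $(x,j)$. The expectation of a function $f$ under $\delta_{x,v}$ is

$$f[x,v]=f_0(x)+f_1(x)\cdot v,$$

where

$$f_0(x)=\frac1{2n}\sum_jf(x,j),\qquad f_1(x)=\frac1{2n}\sum_jf(x,j)\,e_j.$$

For a curve $c$, positions $x,y$, and $\|v\|_1\le1$, define the mass functions

$$\lambda_{c,v}=\frac1s\sum_{t=1}^s\delta_{c(t),v},$$

$$\mu_{c,y,v}=\frac1{Ls}\sum_{t=1}^s\Big(\delta_{N_0(y,\bar c(t)),\,v}+\sum_{i\in\mathcal J}\delta_{N_i(y,\bar c(t)),\,Be_i}\Big),$$

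$$\nu_{c,x,v}=\frac1{Ls}\sum_{t=1}^s\Big(\delta_{N_0(x,\bar c(t)),\,v}+\sum_{i\in\mathcal J}(1+v\cdot e_i)\,\delta_{N_i(x,\bar c(t)),\,0}\Big).$$

The list for $K(X)$ consists of all $\lambda_{c,e_j}$ and all $\mu_{c,y,e_j}$. The list for $K(Y)$ consists of all $\lambda_{c,e_j}$ and all $\nu_{c,x,e_j}$. The three expressions are affine in $v$, so the credal sets contain the corresponding mass functions for every $\|v\|_1\le1$. Each list has at most $4nq^{3r}\le d^r$ members. For fixed $m$, the whole construction takes polynomial time.

Finally, let $A$ be the event that the positions of $X$ and $Y$ satisfy $x\sim_iy$ for some $i$.

The next lemma limits the functions that can have nonnegative lower expectation under these marginals. Its second part is a standard use of truncated inclusion–exclusion under limited independence, as in [7].

**Lemma 3.** *Let $Z_1,\dots,Z_s$ be uniform on a finite set and $r$-wise independent, with $r\ge3$. Suppose that $\sum_t\phi(Z_t)\ge0$ with probability one.*

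*(a) If $a>0$ and $a\ge\operatorname{av}\phi$, then $\phi>-sa$ everywhere, and $\operatorname{av}\big(\phi^2/(\phi+sa)\big)\le a$.*

*(b) If a subset $S$ has density at most $\beta/s$, where $\beta\le1/2$, then $\operatorname{av}(\phi\,1_{S^c})\ge-2\beta^r\max|\phi|$.*

PROOF. (a) Take any function $\chi$ and put $\psi=\chi-\operatorname{av}\chi$. Independence of triples gives

$$0\le\frac1s\,E\Big[\sum_t\phi(Z_t)\Big(\operatorname{av}\chi+\sum_{t'}\psi(Z_{t'})\Big)^2\Big]=\operatorname{av}(\phi\chi^2)+(s-1)\operatorname{av}\phi\,\operatorname{av}(\psi^2).$$

It follows that

$$\operatorname{av}\big((\phi+sa)\chi^2\big)\ge sa\,(\operatorname{av}\chi)^2.$$

Taking $\chi$ to be the indicator of a point shows that $\phi+sa>0$. Taking $\chi=1/(\phi+sa)$ then shows that $sa\operatorname{av}\chi\le1$. For this $\chi$ we have $\phi^2/(\phi+sa)=\phi-sa+(sa)^2\chi$, whose average is at most $\operatorname{av}\phi\le a$.

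(b) Let $\eta$ be the density of $S$, and let $U_t$ count the indices $t'\ne t$ with $Z_{t'}\in S$. Restricting the hypothesis to samples that avoid $S$ gives

$$\sum_tE\big[\phi(Z_t)\,1_{S^c}(Z_t)\,1_{U_t=0}\big]\ge0.$$

By the Bonferroni inequalities, $1_{U_t=0}$ differs from $\sum_{j<r}(-1)^j\binom{U_t}{j}$ by at most $\binom{U_t}{r}$. Using $r$-wise independence, we get

$$0\le\operatorname{av}(\phi\,1_{S^c})\sum_{j<r}(-1)^j\binom{s-1}{j}\eta^j+\beta^r\max|\phi|.$$

The terms of the alternating sum decrease in absolute value, so the sum is at least $1-s\eta\ge1/2$. □

## 5. Approximating lower expectations

**Theorem 2.** *Let $0<\varepsilon<1/3$ and fix an integer $m\ge4/\varepsilon$. For all sufficiently large $n$, the credal sets and the event of Section 4 satisfy:*

*(a) $\overline P_S(A)\le d^{-1/3+\varepsilon}$ and $\overline P_E(A)=1$;*

*(b) if the graph has a cut of size at least $k$, then $\overline P_K(A)\le d^{-1/3+\varepsilon}$;*

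*(c) otherwise, $\overline P_K(A)\ge n/(n+1)\ge1-\varepsilon$.*

*Consequently it is NP-hard to distinguish $\overline P_K(A)\le d^{-1/3+\varepsilon}$ from $\overline P_K(A)\ge1-\varepsilon$, even when $M\le d^{4m+5}$.*

PROOF. Part 1 proves (a), Part 2 proves (b), and Parts 3 to 5 prove (c). We have $s\ge q/(2n^6)$ and $d=2nq^3\ge n^{3m}$. So, for large $n$,

$$36n^4\zeta\le n^{11}/q\le n^{12}d^{-1/3}\le d^{-1/3+\varepsilon}. \tag{8}$$

Every listed distribution is a mixture of terms $\delta_{x,v}$. Lemma 2(b) has the following consequence for the list of $K(X)$.

> (∗) Fix $(i,y)$ and a listed distribution. If it has the form $\mu_{c,y,v}$ with this same $y$, set aside its terms of index $i$. The remaining terms whose position satisfies $x\sim_iy$ have total weight at most $\zeta$.

The same statement holds for $K(Y)$, with $(i,x)$ and $\nu_{c,x,v}$.

**Part 1)** Consider the product of two listed distributions. By (∗), the probability of $A$ given the position of $Y$ is at most $L\zeta$, except possibly at one position. That position has probability at most $r/s\le\zeta$, because $c_1$ takes each value at most $r$ times. Thus $\overline P_S(A)\le(L+1)\zeta$, and (8) applies.

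Next, define a mass function supported on $A$:

$$p^*\big((x,j),(y,j')\big)=\frac1{4n^2Lq^5}\Big(1_{x\sim_0y}\,(1+e_j\cdot Be_{j'})+\sum_{i\in\mathcal J}1_{x\sim_iy}\,(1+e_j\cdot Be_i)\Big).$$

Its conditional given $Y=(y,j')$ is the average of $\mu_{c,y,Be_{j'}}$ over all curves. Its conditional given $X=(x,j)$ is the average of $\nu_{c,x,Be_j}$. Hence $p^*\in K_E$, and $\overline P_E(A)=1$.

**Part 2)** Take $\sigma$ as in (6), and any $p\in K_K$. Let $I_x$ indicate that the position is $x$. For $w\in\mathbb R^n$, define

$$\Lambda_x^w(x',j)=n\,(w\cdot e_j)\,1_{x'=x},\qquad\text{so that}\qquad\Lambda^w_x[x',v]=(w\cdot v)\,1_{x'=x}.$$

When $\|w\|_\infty\le1$, both functions $I_x\pm\Lambda_x^w$ have nonnegative lower expectation under either marginal. Below, functions with subscript $x$ act on $X$, and those with subscript $y$ act on $Y$. Summing over ordered pairs of positions, put

$$\gamma_i=\sum_{x\sim_iy}E_p[I_xI_y],\qquad\alpha_i=\sum_{x\sim_iy}E_p[\Lambda_x^\sigma I_y],\qquad R(w)=\sum_{x\sim_0y}E_p[\Lambda_x^\sigma\Lambda_y^w].$$

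The function $R$ is linear, and (2) gives $R(\sigma)\le\gamma_0$.

Fix $i\in\mathcal J$. For each $y$, the two functions

$$\sum_{x:\,x\sim_iy}I_x-\sum_{x:\,x\sim_0y}I_x,\qquad\sum_{x:\,x\sim_iy}\Lambda_x^\sigma-(\sigma\cdot Be_i)\sum_{x:\,x\sim_0y}I_x$$

have expectation in $[-2\zeta,2\zeta]$ throughout $K(X)$. Indeed, the terms set aside in (∗) cancel by the definition of $\mu_{c,y,v}$, and the other terms contribute at most $\zeta$ to each sum. Apply (2) with either function as $f'$, with $f=2\zeta$, and with $g=g'=I_y$. Summing over $y$ gives

$$|\gamma_i-\gamma_0|\le2\zeta,\qquad|\alpha_i-\gamma_0\,\sigma\cdot Be_i|\le2\zeta. \tag{9}$$

In the same way, the definition of $\nu_{c,x,v}$ shows that for each $x$ the function

$$\sum_{y:\,x\sim_iy}I_y-\sum_{y:\,x\sim_0y}\big(I_y+\Lambda_y^{e_i}\big)$$

has expectation in $[-3\zeta,3\zeta]$ throughout $K(Y)$. Use it as $g'$ in (2), with $g=3\zeta$, $f=I_x$ and $f'=\Lambda_x^\sigma$. Summing over $x$ gives

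$$|\alpha_i-\alpha_0-R(e_i)|\le3\zeta. \tag{10}$$

By (9) and (10), $|\alpha_0+R(e_i)-\gamma_0\,\sigma\cdot Be_i|\le5\zeta$. Comparing $i$ with $-i$ eliminates $\alpha_0$, leaving $|R(e_i)-\gamma_0\,\sigma\cdot Be_i|\le5\zeta$. Therefore

$$\gamma_0\ge R(\sigma)\ge\gamma_0\,\sigma\cdot B\sigma-5n\zeta\ge\gamma_0\big(1+\tfrac1{2n^2}\big)-5n\zeta.$$

So $\gamma_0\le10n^3\zeta$, and

$$p(A)\le\sum_i\gamma_i\le L(\gamma_0+2\zeta)\le36n^4\zeta.$$

Together with (8), this proves (b).

**Part 3)** From now on assume (7). We shall prove that

$$E_{p^*}[fg]\ge-\tfrac1n\operatorname{av}f_0\,\operatorname{av}g_0\quad\text{whenever }\underline E[f]\ge0\text{ and }\underline E[g]\ge0. \tag{11}$$

This suffices. If $u$ is the uniform joint distribution, then $E_u[fg]=\operatorname{av}f_0\operatorname{av}g_0$. So (11) and Lemma 1 place $(np^*+u)/(n+1)$ in $K_K$, which gives (c).

Averaging over the distributions $\lambda_{c,0}$ shows that $\operatorname{av}f_0$ and $\operatorname{av}g_0$ are nonnegative. By adding positive constants, rescaling and passing to a limit, we may assume that both equal one. Put

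$$T=n^3s,\qquad\beta=15/n^2.$$

For large $n$ we have $\beta\le1/n$ and $q\le n^{m+1}$. The choice of $r$ then gives

$$\beta^rq^4\le\beta. \tag{12}$$

For $j\in\mathcal J$, write $\phi_j(x)=f[x,e_j]$. Since $\lambda_{c,v}\in K(X)$, Lemma 3 applies to each $\phi_j$ and to $f_0$, with $Z_t=c(t)$. The averages of $\phi_j$ and $\phi_{-j}$ are nonnegative and sum to two, so we may take $a=2$. Then $\phi_j+2s$ is positive and has average at most $4s$, so it is bounded by $4sq^3\le q^4$. It follows that

$$-2s\le f[x,v]\le q^4\quad(\|v\|_1\le1),\qquad\|f_1(x)\|_\infty\le f_0(x)+2s. \tag{13}$$

Call a position $x$ *heavy* if $f_0(x)>T$, and *light* otherwise. At a heavy position, $f_0^2/(f_0+2s)\ge f_0/2$. At a light position, $\phi_j+2s\le2T+4s\le4T$. Also, $(\phi_j^2+\phi_{-j}^2)/2=f_0^2+(f_1\cdot e_j)^2$. Lemma 3(a) therefore gives

$$\operatorname{av}(f_0\,1_{\rm heavy})\le4,\qquad\operatorname{av}\big((f_0^2+\|f_1\|_2^2)\,1_{\rm light}\big)\le8nT. \tag{14}$$

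In particular, the heavy positions have density at most $4/T\le\beta/s$. Define heavy and light positions $y$ by means of $g_0$. The same bounds hold for $g$.

An *edge* is a triple $(i,x,y)$ with $x\sim_iy$. We regard the edges as a bipartite multigraph between two copies of $\mathbb F_q^3$. The definition of $p^*$ gives

$$E_{p^*}[fg]=\frac1{Lq^5}\sum_{(i,x,y)}\omega_i(x,y), \tag{15}$$

where

$$\omega_0(x,y)=f_0(x)g_0(y)+f_1(x)\cdot Bg_1(y),\qquad\omega_i(x,y)=f[x,Be_i]\,g_0(y)\quad(i\in\mathcal J).$$

**Part 4)** Consider the edges with two light endpoints. Each $\omega_i$ is a bilinear form in $(f_0,f_1)$ and $(g_0,g_1)$, of Euclidean operator norm at most $\sqrt2$. Put $\bar f_0=\operatorname{av}(f_01_{\rm light})$, and define $\bar f_1,\bar g_0,\bar g_1$ likewise. By Lemma 2(a), (14) and $\sum_{i\in\mathcal J}e_i=0$, the contribution of these edges to (15) differs from

$$\bar f_0\bar g_0+\tfrac1L\,\bar f_1\cdot B\bar g_1 \tag{16}$$

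by at most $8\sqrt2\,nT/q\le\beta$.

Apply Lemma 3(b) to each $\phi_j$, taking $S$ to be the set of heavy positions. By (12) and (13) we get $\bar f_0+\bar f_1\cdot e_j\ge-2\beta$ for all $j$. That is, $\|\bar f_1\|_\infty\le\bar f_0+2\beta$. The same holds for $g$, and $\bar f_0,\bar g_0\le1$. By (7), expression (16) is at least

$$\bar f_0\bar g_0-(\bar f_0+2\beta)(\bar g_0+2\beta)\ge-5\beta.$$

These edges thus contribute at least $-6\beta$.

**Part 5)** We assign each remaining edge to one of its heavy endpoints, so that every heavy vertex receives almost all its edges. Put $\rho=\beta q^2/s$. Let $S$ and $S'$ be sets of heavy vertices on the two sides. Each has size at most $4q^3/T$. By Lemma 2(a), the number of edges between them is at most

$$L\Big(\frac{4q^2}{T}+q\Big)\sqrt{|S||S'|}\le\rho\sqrt{|S||S'|}\le\rho\,\frac{|S|+|S'|}2.$$

So every nonempty subgraph induced by heavy vertices has a vertex of degree at most $\rho$. Delete such vertices one at a time, assigning the edges that remain at each deleted vertex to their other endpoints. Assign an edge with just one heavy endpoint to that endpoint. Each heavy vertex has now received all but at most $\rho$ of its edges.

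Fix a heavy $y$ and put $v=Bg_1(y)/g_0(y)$. By (7) and (13),

$$\|v\|_1\le\big(1-\tfrac1{2n^2}\big)\big(1+\tfrac2{n^3}\big)\le1.$$

The normalized terms $\omega_i(x,y)/g_0(y)$ equal $f[x,v]$ for $i=0$, and $f[x,Be_i]$ otherwise. Define

$$\Phi(z)=\frac1L\sum_i\frac{\omega_i(N_i(y,z),y)}{g_0(y)},\qquad z\in\mathbb F_q^2.$$

Then $s^{-1}\sum_t\Phi(\bar c(t))$ is the expectation of $f$ under $\mu_{c,y,v}$, so it is nonnegative for every curve.

At a heavy $x$, put $v=Bf_1(x)/f_0(x)$ instead; again $\|v\|_1\le1$. The normalized terms $\omega_i(x,y)/f_0(x)$ equal $g[y,v]$ for $i=0$, and $(1+v\cdot e_i)\,g[y,0]$ otherwise. The corresponding function $\Phi$ has nonnegative sums along curves because $\nu_{c,x,v}\in K(Y)$. In both cases, (13) shows that every normalized term lies in $[-4s,2q^4]$.

At either kind of heavy vertex, each $z\in\mathbb F_q^2$ indexes $L$ edges. Let $S$ be the set of those $z$ for which one of these edges was assigned elsewhere. Its density is at most $\rho/q^2=\beta/s$. Lemma 3(b) and (12) give

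$$\operatorname{av}(\Phi\,1_{S^c})\ge-4\beta.$$

The vertex also receives at most $L\rho$ edges with $z\in S$, each having normalized term at least $-4s$. So the normalized terms of all the edges it receives sum to at least

$$-4\beta Lq^2-4sL\rho=-8\beta Lq^2.$$

Multiply by $g_0(y)$ or $f_0(x)$, sum over heavy vertices, and use (14). Each side contributes at least $-32\beta$ to (15). Together with Part 4, this gives

$$E_{p^*}[fg]\ge-70\beta\ge-1/n$$

for large $n$. This proves (11). □

Applying Theorem 2 with a sufficiently small $\varepsilon$, and taking $h$ to be the indicator of the complement of $A$ for the additive statement, gives the following.

**Corollary 2.** *Suppose that P ≠ NP, and that two marginals are given by their extreme points. Fix $\eta>0$. No polynomial-time algorithm approximates $\underline E_K[h]$ within additive error $1/2-\eta$ for all $h$ with values in $[0,1]$. Nor does any polynomial-time algorithm always return an interval $[t,\,d^{1/3-\eta}\,t]$ that contains $\overline P_K(A)$.*

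In particular, unless P = NP, no choice of columns or stopping rule can give the algorithm of [5] both a polynomial running time and a guaranteed constant error below $1/2$.

The two theorems together locate the threshold.

**Corollary 3.** *Fix $a>0$, and consider the problem of distinguishing $\overline P_K(A)\ge1/2$ from $\overline P_K(A)\le d^{-a}$, on inputs with $d^{-a}<1/2$ and $M\le d^{\,b}$. If $a<1/3$, the problem is NP-hard for some constant $b$. If $a>1/3$, it is solvable in polynomial time for every constant $b$.*

PROOF. The first claim follows from Theorem 2. For the second, compute $\overline P_S(A)$. If $\overline P_K(A)\le d^{-a}$, then $\overline P_S(A)\le d^{-a}$. If $\overline P_K(A)\ge1/2$, Corollary 1 gives $\overline P_S(A)\ge2d^{-a}$ once $d$ exceeds a constant depending on $a$ and $b$. For smaller $d$, use the linear program of Section 2. □

Theorem 2 also has consequences that need no complexity assumption. Graphs without a large cut show that the exponent $1/3$ in Corollary 1 cannot be reduced. Graphs with a large cut give an event of epistemic upper probability one and Kuznetsov upper probability at most $d^{-1/3+\varepsilon}$.

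## 6. Conclusion

For two marginals given by extreme points, the Kuznetsov extension lies between two tractable extensions. We have constructed instances in which those extensions give an event upper probabilities near zero and equal to one. The Kuznetsov upper probability is close to one of these two values, and it is NP-hard to say which. With polynomially many extreme points, the exponent $1/3$ marks the point at which this distinction becomes easy.

Two questions remain open. First, the degree of the polynomial that bounds $M$ in our reduction grows as $\varepsilon$ decreases, and we do not know the threshold when $M$ is linear in $d$. Second, the threshold concerns a comparison with events of constant upper probability. We have not determined whether multiplicative approximation is hard beyond the factor $d^{1/3}$ when both alternatives have small probability.
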